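# Boundedness of the multipliers of an inexact linearized ADMM is undecidable for quadratic equality constraints on a box

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence results for linearized augmented Lagrangian methods often assume that the multipliers stay bounded. We show that this assumption cannot be decided from the data. From any Turing machine we compute a system of 11 quadratic equations on a box of fixed dimension, together with an infeasible starting point. The system has a unique solution and satisfies a global Polyak–Łojasiewicz regularity condition. We run the inexact linearized ADMM of El Bourkhissi and Necoara with backtracking, zero initial multiplier, and any penalty at least as large as its inexactness and initial proximal parameters. If the machine halts, the method solves the system in finitely many steps. Otherwise the multipliers grow linearly and the residual never drops below one. Hence, even among bounded runs, no computable function of the data bounds the multipliers or the iteration count. With a suitable nonzero initial multiplier, undecidability persists for nonsummable damped dual steps, for linearly growing penalties, and for a ball-constrained variant satisfying Robinson's constraint qualification. In contrast, on a compact convex set the multipliers have a computable bound if the linearized equations are everywhere solvable with a uniform margin.

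## 1 Introduction

Nonlinear model predictive control and matrix factorization, among other applications, lead to structured nonconvex problems of the form
$$
\min_{x\in\mathbb R^n,\;y\in\mathcal Y}\ f(x)+g(x)+h(y)\qquad\text{s.t.}\quad F(x)+Gy=0, \tag{1}
$$
where $f,h,F$ are smooth, $g$ is lower semicontinuous, $\mathcal Y$ is closed and $G$ has full row rank. For this problem El Bourkhissi and Necoara [1] proposed an inexact linearized ADMM (iL-ADMM). It takes a regularized Gauss–Newton step in $x$, a proximal step in $y$, and the classical multiplier step.

Their analysis assumes that the primal and dual iterates are bounded. Compact domains take care of the primal iterates. If $\mathcal Y$ is the whole space, the optimality condition in $y$ then bounds the multipliers. This argument fails when $y$ is constrained, and [1], following Hallak and Teboulle [4], records dual boundedness as an open question. We prove that no algorithm can tell from the data whether it holds.

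*Related work.* Bounded multipliers are assumed in [1–4]. They have been proved in special cases, for instance for linear constraints under a Slater condition [5], or when a Lipschitz term in the objective confines them [10]. Other works change the dual update. They use summable dual steps [6], a perturbed augmented Lagrangian [7] or safeguarding [8], together with regularity conditions that exclude infeasible stationary points globally or locally. Recently, Lin, Yang, Chen and Ma [9] obtained $\mathcal O(\epsilon^{-2})$ bounds for fixed-penalty ADMM on nonsmooth composite problems under a subtransversality condition. They also showed that convergence can fail under a Hölder relaxation of it. These works give sufficient conditions and counterexamples, and leave open whether boundedness has a checkable characterization.

Simulation of Minsky's counter machines [11] is a standard route to undecidability. Undecidability results are known for hybrid systems [12, 13], saturated linear systems [14], queueing systems [15] and learning in games [16]. We borrow from the hybrid systems literature the encoding of counters as exponents of real variables. The use of a clock to drive a computation in an energy-decreasing network appears in [17]. The difficulty here is that the dynamics are prescribed. One quadratic map determines both the forces on $x$ and the velocity of the multiplier, and the step sizes and subproblem errors are not under our control.

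*Contributions:* We study (1) when $g$ is the indicator of a compact convex set, $h=0$ and $G=I$.

**(i)** For $f=0$, $\mathcal Y=\{0\}$ and 11 quadratic equations on a box, boundedness of the multipliers of iL-ADMM with backtracking is undecidable (Theorem 2). The initial multiplier is zero. One instance serves for all penalties $\rho\ge\max\{\alpha,\beta_0\}$ and all permitted subproblem errors. The instances are globally regular, so projected gradient descent on the squared residual solves them at a linear rate from every point.

**(ii)** Among these instances with bounded iterates, neither the multipliers nor the number of iterations needed to reach residual below one have a computable bound (Corollary 1). Thus an $\mathcal O(\epsilon^{-2})$ estimate for this class that assumes bounded iterates must hide a constant with no computable upper bound.

**(iii)** With a suitable nonzero initial multiplier, undecidability persists for nonsummable damped dual steps and for linearly growing penalties. It also persists under Robinson's constraint qualification, when $\mathcal Y$ is a ball and the $y$-step has no proximal term (Theorem 3).

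**(iv)** For $\mathcal Y=\{0\}$, if the linearized equations are solvable with a uniform margin at every point, then the multipliers have a computable bound for every penalty and every start (Theorem 4).

Our starting points are infeasible, so the negative results do not conflict with guarantees that need a nearly feasible start.

Section 2 collects preliminaries, and Section 3 recalls the algorithm. Section 4 contains the construction and the proofs.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for the closed unit ball. For a closed convex set $\mathcal X$, $\Pi_{\mathcal X}$ is the projection and $N_{\mathcal X}$ is the normal cone. The Jacobian of $F$ is $\nabla F$, and
$$l_F(x;\bar x)=F(\bar x)+\nabla F(\bar x)(x-\bar x).$$

**Assumption 1.** In (1), $g$ is the indicator of a compact convex set $\mathcal X$, $h=0$, $G=I$, and $\mathcal Y$ is $\{0\}$ or $\mathbb B$. The maps $\nabla f$ and $\nabla F$ are Lipschitz on $\mathcal X$.

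For $\mathcal Y=\{0\}$, such data satisfy Assumptions 1 and 2 of [1]. The next condition is a global form of the regularity used in [6, 8].

**Definition 1** [Regular system]. The map $F$ is *regular on* $\mathcal X$ if there is $\nu>0$ such that
$$
\operatorname{dist}\big(-\nabla F(x)^TF(x),\,N_{\mathcal X}(x)\big)\ge\nu\|F(x)\|\qquad\forall x\in\mathcal X .
$$

Regular systems are easy to solve. Let $\phi=\frac12\|F\|^2$ have $L$-Lipschitz gradient. A projected gradient step with step size $1/L$ gives
$$\phi(x)-\phi(x^+)\ge\tfrac L2\|x^+-x\|^2\ge\tfrac{\nu^2}{4L}\phi(x^+),$$
so the residual converges linearly to zero from every start.

A two-counter machine has counters $c_1,c_2\in\mathbb N$ and finitely many instructions. An instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not, or halts.

**Lemma 1** [Minsky [11, Ch. 14]]. *There is a two-counter machine with the following property. From any Turing machine $\mathcal M$ one can compute $c\in\mathbb N$ such that the counter machine halts from $(c_1,c_2)=(c,0)$ if and only if $\mathcal M$ halts on the empty tape.*

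We recast this machine as a recurrence.

**Definition 2** [Program]. A *program* is a finite directed graph with node set $\mathcal V$ and out-degree at most two. Nodes have labels $\tau(i)\in\mathbb Z_{12}$, and there is a start node $i_0$ with label $0$. Each edge $(i,j)$ satisfies $\tau(j)=\tau(i)+1$ and carries a delay $r_{ij}\in\{1,2,3\}$ and a weight $\kappa_{ij}\in\mathbb Z$.

On input $c$, set $(a_{-3},a_{-2},a_{-1})=(0,2c,0)$. At step $t\ge0$ the program halts if the current node $i_t$ has no successor. Otherwise it sets
$$
a_t=\max_{j\text{ successor of }i_t}\big(a_{t-r_{i_tj}}+\kappa_{i_tj}\big),
$$
and $i_{t+1}$ is the maximizing successor.

**Lemma 2** [A universal program]. *There is a program that halts on $c$ exactly when the machine of Lemma 1 does. On every input the maximizers are unique and $-1\le a_t\le2c+t+3$.*

*Proof.* Group the steps into rounds $3l,3l+1,3l+2$. After each simulated instruction, the last three values will be $(0,2c_1,2c_2)$. By default an edge has (delay, weight) $=(3,0)$, which copies a value from the previous round.

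To increment $c_r$, use weight $2$ at step $3l+r$. To test $c_r$, use at that step two edges, $(3,-2)$ and $(r,-1)$. Their values are $2c_r-2$ and $-1$. If $c_r\ge1$, the first wins and decrements the counter. If $c_r=0$, the second wins. On that branch we append one more round, with weight $1$ in position $r$, to restore the value $0$. The halting instruction is a node without successors.

A counter grows by at most one per round, which gives the bounds. The product of this graph with the cycle $\mathbb Z_{12}$ has the required labels. ∎

We fix this program. Two nodes are *adjacent* if an edge joins them in either direction. By the parity of the labels, no node is adjacent to both ends of an edge.

## 3 The inexact linearized ADMM algorithm

Let $\Delta x_{k+1}=x_{k+1}-x_k$ and
$$\psi_k(x)=f(x)+\langle\lambda_k,F(x)+y_k\rangle+\tfrac\rho2\|F(x)+y_k\|^2 .$$
Under Assumption 1 we consider the following method.

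> **Algorithm 1** (iL-ADMM). Choose $x_0\in\mathcal X$, $y_0\in\mathcal Y$, $\lambda_0$, and $\rho,\beta_0,\alpha>0$. For $k=0,1,\dots$:
>
> 1. Find $\beta_{k+1}\ge\beta_0$, $x_{k+1}\in\mathcal X$ and $s_{k+1}$ with $\|s_{k+1}\|\le\alpha\|\Delta x_{k+1}\|$ such that
> $$s_{k+1}\in\nabla f(x_k)+\nabla F(x_k)^T\big(\lambda_k+\rho(l_F(x_{k+1};x_k)+y_k)\big)+\beta_{k+1}\Delta x_{k+1}+N_{\mathcal X}(x_{k+1}), \tag{2}$$
> $$\psi_k(x_{k+1})-\psi_k(x_k)-\langle\nabla\psi_k(x_k),\Delta x_{k+1}\rangle\le\tfrac{\beta_{k+1}}4\|\Delta x_{k+1}\|^2. \tag{3}$$
> 2. Set $y_{k+1}=\Pi_{\mathcal Y}(-F(x_{k+1})-\lambda_k/\rho)$.
> 3. Set $\lambda_{k+1}=\lambda_k+\rho(F(x_{k+1})+y_{k+1})$.

The parameter $\beta_{k+1}$ is found by backtracking: any trial value in $[\beta_0,\beta_k]$ is doubled until (3) holds. An *execution* is any sequence consistent with these rules.

For $\mathcal Y=\{0\}$ this is Algorithm 1 of [1]. For $\mathcal Y=\mathbb B$, which is used only in Theorem 3(c), the proximal term that [1] adds to the $y$-step is omitted.

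**Lemma 3** [Projection form]. *Let $u_k=\lambda_k/\rho$ and $b_k=\beta_{k+1}/\rho$. Then*
$$
x_{k+1}=\Pi_{\mathcal X}\Big(x_k-\tfrac1{b_k}\big(\nabla F(x_k)^Tu_k+\xi_k\big)\Big), \tag{4}
$$
*where $\|\xi_k\|\le C$ and $b_k\le C(1+\max_{l\le k}\|u_l\|)$. The constant $C$ can be computed from $\rho,\alpha,\beta_0$ and bounds on the data. Moreover,*
$$
\langle\nabla\psi_k(x_k),\Delta x_{k+1}\rangle\le\alpha\|\Delta x_{k+1}\|^2. \tag{5}
$$

*Proof.* Inclusion (2) is equivalent to (4) with
$$\xi_k=\nabla F(x_k)^T\big(l_F(x_{k+1};x_k)+y_k\big)+\big(\nabla f(x_k)-s_{k+1}\big)/\rho,$$
which is bounded by compactness. The gradient of $\psi_k$ has Lipschitz constant
$$L_k=L_f+L_F\big(\|\lambda_k\|+\rho(1+\max\|F\|)\big)+\rho\max\|\nabla F\|^2,$$
where $L_f$ and $L_F$ are the Lipschitz constants of $\nabla f$ and $\nabla F$. Test (3) holds once $\beta_{k+1}\ge2L_k$. Hence $\beta_{k+1}\le\max\{\beta_0,4\max_{l\le k}L_l\}$. Taking the inner product of (2) with $\Delta x_{k+1}$ gives (5). ∎

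Our simulation uses only the following weaker properties.

**Definition 3** [$\Gamma$-run]. Let $\Gamma\ge1$. A *$\Gamma$-run* is a sequence $(x_k,u_k)$ satisfying (4) and $u_{k+1}=u_k+\omega_kF(x_{k+1})$. The *time* $T_k=\sum_{l<k}\omega_l$ must tend to infinity, and
$$
0\le\omega_k\le\Gamma\sqrt{1+T_k},\qquad\|\xi_k\|\le\Gamma\sqrt{1+T_k},\qquad0<b_k\le\Gamma(1+\|u_0\|+T_k).
$$

**Remark 1.** We do not use the convergence theorems of [1], which need a further hypothesis when $y$ is constrained. Take $n=1$, $g=h=0$, $f(x)=-\frac\rho2x^2$, $F(x)=x$ and $\mathcal Y=\{0\}$. The penalty threshold of [1] does not involve $f$, so $\rho$ may exceed it. Exact steps give
$$x_{k+1}=x_k-\lambda_k/(\rho+\beta_0),\qquad\lambda_{k+1}=\lambda_k+\rho x_{k+1}.$$
This linear map has determinant $1$ and trace in $(1,2)$. Its nonzero orbits lie on ellipses, so they are bounded and have no KKT limit point. The gap is in [1, Lemma 5], where the distance between two particular normal vectors is bounded by a Hausdorff distance.

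## 4 Boundedness analysis for iL-ADMM

### 4.1 A universal quadratic system

The primal variable is $x=(p,z)\in\mathcal X=[0,1]^{\mathcal V}\times[0,1]$, so $n=|\mathcal V|+1$. Node $i$ is represented by the coordinate vector $p=\mathbf 1_i$.

While $p$ rests at a node, the multiplier moves along a line. When a linear form called a guard changes sign, $p$ moves to the next node. The multiplier grows geometrically from one node to the next, so the relative errors made during these moves are summable. The coordinate $z$ leads to the solution. Increasing $z$ from zero always reduces the residual, but the multiplier blocks this direction until the program stops.

Let $q=2^{12}$. Denote the standard basis of $\mathbb R^{11}$ by $e,\sigma_0,\dots,\sigma_3,v_0,\dots,v_5$. Extend the indices to $\mathbb Z$ by $\sigma_{t+4}=\sigma_t$ and $v_{t+6}=-v_t$, so that both families have period 12. Put
$$
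d_t=v_t-qv_{t-1},\qquad\delta_t=2v_{t+1}+\big(2q^{-3}+\tfrac32q^{-4}\big)v_{t-2}.
$$
For an edge $(i,j)$ with $\tau(i)=t$, define the *guard* $\gamma_{ij}$ and the *coupling* $\chi_{ij}$ by
$$
\gamma_{ij}=(q/2)^{r_{ij}}\,2^{-\kappa_{ij}}\,d_{t-r_{ij}}-d_t,\qquad\chi_{ij}=\gamma_{ij}-2v_{t+1}-\delta_{t+1}.
$$
Note that $\langle\gamma_{ij},v_t\rangle=-1$. Let
$$
B(p)=\sum_{i}\Big((2p_i-p_i^2)\,v_{\tau(i)}+p_i(1-p_i)\,\delta_{\tau(i)}\Big)+\sum_{\text{edges }(i,j)}p_ip_j\,\chi_{ij}.
$$
Let $J(p)$ be the sum of $p_lp_{l'}$ over all unordered pairs of distinct nonadjacent nodes.

Choose an integer $M\ge1$ that bounds all $\|\chi_{ij}\|$, all $\|v_t+\delta_t\|$, and all $\|\partial_lB(p)\|$ on the cube. Set
$$
\eta=\frac{q^{-8}}M,\quad\Lambda=\frac{4q^{13}M}\eta,\quad\bar z=\frac{\eta q^{-7}}\Lambda,\quad\Theta=\frac{q^{10}n\Lambda}{\bar z},\quad\mu=\frac{\Lambda\eta q^{-6}}{8\Theta^2},\quad K=16q^6\Theta .
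$$
Our map is
$$
F(p,z)=B(p)+\sum_i\big(\eta p_i^2\,\sigma_{\tau(i)}+\Lambda zp_i\,\sigma_{\tau(i)+2}\big)+F_e(p,z)\,e, \tag{6}
$$
where
$$
F_e(p,z)=\Theta\big(1-\mu z-(1-\mu)z^2\big)+KJ(p).
$$
It is quadratic with rational coefficients. Since $\mu\le\frac12$,
$$
F_e\ge\Theta(1-z)+KJ(p),\qquad\partial_zF_e\le-\Theta(\mu+z). \tag{7}
$$
We write $x^\circ=(\mathbf 1_{i_0},0)$ and $x^*=(0,1)$. Then $F(x^*)=0$.

The input $c$ is stored in the rational vector $\hat u$ determined by
$$
\langle\hat u,e\rangle=\Theta/q,\qquad\langle\hat u,\sigma_r\rangle=\eta/q\quad(0\le r\le3),
$$
$$
\langle\hat u,v_{-r}\rangle=q^{-r}\quad(r=4,5,6),\qquad\langle\hat u,d_{-r}\rangle=\tfrac\eta{64}(q/2)^{-r}2^{-a_{-r}}\quad(r=1,2,3).
$$
For every $c$ it satisfies
$$
1\le\|\hat u\|\le2\Theta/q,\qquad|q^r\langle\hat u,v_{-r}\rangle-1|\le\eta/4\quad(1\le r\le6). \tag{8}
$$

**Lemma 4** [Regularity]. *We have $\langle\hat u,F(x)\rangle\ge0$ on $\mathcal X$. For every $S\ge0$, the map $\hat F(x,w)=F(x)+w\hat u$ is regular on $\mathcal X\times[0,S]$, and its only zero there is $(x^*,0)$. In particular, $F$ is regular on $\mathcal X$.*

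*Proof.* Since $B(0)=0$, both $\|B(p)\|$ and $\|\nabla B(p)p\|$ are at most $M\|p\|_1$. By (8), $\langle\hat u,B(p)\rangle\ge-M\|p\|_1$. The other terms of $\langle\hat u,F\rangle$ are nonnegative. They contribute at least $\Lambda\eta\|p\|_1/(2q)$ if $z\ge\frac12$, and at least $\Theta^2/(2q)$ if $z\le\frac12$. This proves the first claim.

If $\hat F=0$, its $e$-component gives $z=1$ and $w=0$. Its $\sigma$-components then give $p=0$.

Next we show that $\phi=\frac12\|\hat F\|^2$ has no other stationary point. If $w>0$, then $\partial_w\phi=\langle\hat u,F\rangle+w\|\hat u\|^2>0$. So let $w=0$.

Let $A_r$ and $Q_r$ be the sums of $p_i$ and of $p_i^2$ over the nodes with $\tau(i)\equiv r\pmod4$. The $\sigma_r$-component of $F$ is $\eta Q_r+\Lambda zA_{r+2}$. Nodes whose labels differ by $2$ modulo $4$ are nonadjacent, so $\sum_rQ_rA_{r+2}\le2J$. There are three cases.

- If $z\le\frac12$, then (7) gives
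$$\partial_z\phi\le2\Lambda\eta J+\Lambda^2n^2z-\Theta(\mu+z)(\Theta/2+KJ)<0,$$
because $\Theta\mu K=2\Lambda\eta$ and $\Theta\ge2\Lambda n$.
- If $z>\frac12$ and $p\ne0$, then $\langle\nabla_p\phi,p\rangle\ge(\Lambda^2/16-M^2)\|p\|_1^2>0$.
- If $p=0$ and $z<1$, then $\partial_z\phi=F_e\,\partial_zF_e<0$.

In each case there is a feasible descent direction.

Near the zero, let $d=(x-x^*,w)$. The linear part of $\langle\hat F,e+\sum_r\sigma_r\rangle$ at the zero is at least $\|d\|_1$ on the box. Hence $\|\hat F\|\ge\|d\|/3$ for small $d$. Also $\nabla\hat F(x,w)d=\hat F(x,w)+O(\|d\|^2)$, so
$$\langle\nabla\phi,d\rangle\ge\tfrac12\|\hat F\|^2\ge\tfrac16\|\hat F\|\,\|d\|.$$
Normal vectors at $(x,w)$ have nonnegative inner product with $d$. Thus the inequality of Definition 1 holds near the zero with $\nu=\frac16$. On the remaining compact set its left side is positive and lower semicontinuous, hence bounded away from zero. ∎

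We now determine the forces that the multiplier exerts on $x$. Call $u$ *$(t,R)$-admissible* if
$$
|\langle u,v_{t-r}\rangle-q^{-r}R|\le\eta R\quad(1\le r\le5),\qquad|\langle u,v_t\rangle|\le q^8R,
$$
$$
\eta q^{-5}R\le\langle u,\sigma_r\rangle\le\eta q^8R\quad(0\le r\le3),\qquad\langle u,e\rangle\ge q^{-2}\Theta R .
$$
Let $D_l$ and $D_z$ be the partial derivatives of $\langle u,F\rangle$ in $p_l$ and $z$. For an edge $(i,j)$, let $\mathcal Q_{ij}$ be the set of points $p$ of the cube that are supported on $\{i,j\}$ and satisfy $p_i=1$ or $p_j\ge1/q$.

**Lemma 5** [Signs of the forces]. *Let $u$ be $(t,R)$-admissible, let $\tau(i)\equiv t$, and put $\mathsf m=q^{-7}R$.*

*(a) If $p=\mathbf 1_i$ and $z\le\bar z$, then $D_i\le-\mathsf m$, and $D_l\ge\mathsf m$ for every $l\ne i$ that is not a successor of $i$. If also $z=0$, then $D_j=\langle u,\gamma_{ij}\rangle$ for each successor $j$.*

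*(b) Suppose that $|\langle u,v_t\rangle-R|\le\eta R$, $p\in\mathcal Q_{ij}$ and $z=0$. Then*
$$
D_j\le\langle u,\gamma_{ij}\rangle-\mathsf mp_j,\qquad D_i\le-\mathsf m\ \text{ if }p_j<1/q,\qquad D_i\ge\mathsf m\ \text{ if }p_j=1 .
$$
*A second successor $j'$ of $i$ has $D_{j'}\ge\min\{\mathsf m,\langle u,\gamma_{ij'}\rangle\}$. All remaining nodes have $D_l\ge\mathsf m$.*

*(c) If $z=0$, $\|p\|_1\ge1/q$ and $\langle u,e\rangle\le4\Theta R$, then $D_z\ge\mathsf m$.*

*(d) For every $p$, we have $D_z\le-\mathsf m$ if $z\ge\bar z$, and $D_l\ge\mathsf m$ for all nodes if $z=1$.*

*Proof.* We have
$$
D_l=\langle u,\partial_lB\rangle+2\eta p_l\langle u,\sigma_{\tau(l)}\rangle+\Lambda z\langle u,\sigma_{\tau(l)+2}\rangle+K\langle u,e\rangle\,\partial_lJ . \tag{9}
$$
The first term is at least $-2Mq^8R$, and the others are nonnegative. Suppose that $l$ is nonadjacent to some $l'\ne l$ with $p_{l'}\ge1/q$. Then the last term is at least $Kq^{-3}\Theta R$, so $D_l\ge\mathsf m$. We call such a node $l$ *inhibited*.

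For the other nodes, put $s=\langle u,v_t\rangle/R$ in (a) and $s=1$ in (b). Write
$$[y]=\Big\langle sv_t+\sum_{r=1}^5q^{-r}v_{t-r},\ y\Big\rangle .$$
If $y$ lies in the span of the $v_r$ and $\|y\|\le M$, then $|\langle u,y\rangle-R[y]|\le3q^{-8}R$. For $z\le\bar z$, the two middle terms of (9) sum to at most $3q^{-8}R$. Together these errors are smaller than $\mathsf m$, so a margin of $q^{-6}$ in $[\partial_lB]$ suffices.

Direct substitution gives $[v_{t+1}]=-q^{-5}$, $[v_{t+2}]=-q^{-4}$, and
$$
[\delta_{t-1}]=2s+2q^{-6}+\tfrac32q^{-7},\qquad[\delta_t]=\tfrac32q^{-6},\qquad[\delta_{t+1}]=\tfrac32q^{-5}.
$$
Guards of edges leaving label $t-1$ have $[\gamma]=0$, and those leaving label $t$ have $[\gamma]=1-s$. When $s=1$, those leaving label $t+1$ have $[\gamma]=q+q^{-5}$, and $[\delta_{t+2}]=\frac32q^{-4}$.

(a) At $p=\mathbf 1_i$ we have $\partial_iB=-\delta_t$, and $\partial_jB=\gamma_{ij}$ for a successor $j$. Also $\partial_iJ=\partial_jJ=0$. For a predecessor $l$,
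$$[\partial_lB]=[2v_{t-1}+\delta_{t-1}+\gamma_{li}-2v_t-\delta_t]\ge2q^{-1}.$$
All other nodes are inhibited.

(b) Again $\partial_iJ=\partial_jJ=0$, and
$$
\partial_jB=\gamma_{ij}-2p_j(v_{t+1}+\delta_{t+1})-(1-p_i)\chi_{ij},
$$
$$
\partial_iB=-\delta_t+2(1-p_i)(v_t+\delta_t)+p_j\chi_{ij}.
$$
Here $[v_{t+1}+\delta_{t+1}]=[\chi_{ij}]=\frac12q^{-5}$ and $[v_t+\delta_t]>0$. Therefore $\langle u,\chi_{ij}\rangle\ge0$ and $\langle u,v_{t+1}+\delta_{t+1}-\eta\sigma_{t+1}\rangle\ge\mathsf m$. This gives the bound on $D_j$.

If $p_j<1/q$, then $p_i=1$ and $[\partial_iB]\le-q^{-6}$. If $p_j=1$, then $[\partial_iB]\ge\frac12q^{-5}-\frac32q^{-6}\ge q^{-6}$.

Now let $l\notin\{i,j\}$ be uninhibited. If $p_j<1/q$, then $l$ is adjacent to $i$ and not to $j$. So $D_l$ is at least its value at $\mathbf 1_i$, and (a) applies.

If $p_j\ge1/q$, then $l$ is adjacent to $j$ and not to $i$. A predecessor of $j$ has $[\partial_lB]=[2v_t+\delta_t+p_j\chi_{lj}]\ge2$. A successor of $j$ has
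$$[\partial_lB]=(1-p_j)[2v_{t+2}+\delta_{t+2}]+p_j[\gamma_{jl}]\ge1-\tfrac12q^{-4}.$$

(c) We have $D_z\ge\Lambda\eta q^{-6}R-4\mu\Theta^2R=\frac12\Lambda\eta q^{-6}R\ge\mathsf m$.

(d) For $z\ge\bar z$, (7) gives $D_z\le(\Lambda n\eta q^8-\Theta^2\bar zq^{-2})R\le-R$. For $z=1$, the third term of (9) is at least $4Mq^8R$. ∎

### 4.2 Simulation of the program

**Theorem 1** [Every run executes the program]. *There is a constant $C_0$, depending only on the map (6), with the following property. Let $\Gamma\ge1$, $c\in\mathbb N$ and $S\ge C_0(\Gamma^24^c)^4$. Consider any $\Gamma$-run from $(x^\circ,S\hat u)$.*

*(i) If the program does not halt on $c$, then $z_k=0$ for all $k$.*

*(ii) If it halts at step $t^*$, then $z_k=0$ for $k\le t^*$, and there is $\bar k$ with $x_{\bar k}=x^*$ and*
$$
\langle\nabla F(x^*)^Tu_{\bar k},\,x-x^*\rangle\ge2\Gamma\|x-x^*\|_1\qquad\forall x\in\mathcal X. \tag{10}
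$$
*Moreover, $\bar k$ exceeds the first index with $z_k>\frac12$ by at most $C_0\Gamma$.*

*Proof.* Constants in $O(\cdot)$ depend only on $F$, and $C_0$ is chosen last. Put
$$R_t=Sq^t,\qquad\bar d_t=\tfrac\eta{64}R_t\,2^{-t-a_t}.$$
Lemma 2 and $q^{1/4}=8$ give, for $0\le r\le3$ and whenever the terms are defined,
$$
\bar d_t\le\tfrac\eta{32}2^{-t}R_t,\qquad\frac{\Gamma^2R_t^{3/4}}{R_t}\le\frac{\Gamma^2R_t^{3/4}}{\bar d_{t-r}}=O\big(C_0^{-1/4}2^{-t}\big). \tag{11}
$$
Every smallness requirement below follows from (11) for large $C_0$, uniformly in $t$.

We split the run into phases starting at indices $0=k_0<k_1<\cdots$. We prove by induction that the following holds at $k=k_t$.

- **(I1)** $x_k=(\mathbf 1_{i_t},0)$.
- **(I2)** $\big|\log_2\big(\langle u_k,d_{t-r}\rangle/\bar d_{t-r}\big)\big|\le\frac14(1-2^{-t})$ for $r=1,2,3$.
- **(I3)** $\big|\langle u_k,v_{t-r}\rangle/R_{t-r}-1\big|\le\frac\eta2-\frac\eta42^{-t}$ for $1\le r\le6$.
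- **(I4)** Each earlier phase $t'$ stayed in $\mathcal Q_{i_{t'}i_{t'+1}}\times\{0\}$ and took time at most $2R_{t'}$. It spent time at least $R_{t'}/2$ at $p=\mathbf 1_{i_{t'}}$.

For $t=0$ this follows from the definition of $\hat u$ and (8). Assume it for $t$, and write $R=R_t$, $i=i_t$, $\mathsf m=q^{-7}R$.

The $e$- and $\sigma$-components of $u_k$ never decrease. On the sets in (I4) they grow at rate $\Theta$ and at rate at most $\eta$, respectively. Thus at $k=k_t$ we have $T_k\le3R/q$ and
$$
\frac{\Theta R}{2q}\le\langle u_k,e\rangle\le\frac{3\Theta R}q,\qquad\frac{\eta R}{2q^4}\le\langle u_k,\sigma_r\rangle\le\frac{3\eta R}q. \tag{12}
$$
Throughout the phase we will have $T_k\le q^8R$. Hence $b_k=O(\Gamma R)$, and both $\omega_k$ and $\|\xi_k\|$ are at most
$$E:=\Gamma\sqrt{2q^8R}\le\mathsf m/2.$$

Projection onto a box acts coordinatewise. So a coordinate whose partial derivative is $D\ge E$ either decreases by at least $(D-E)/b_k$ or is set to $0$. The symmetric statement holds for $D\le-E$. In particular, a sustained force of size $\mathsf m$ brings a coordinate to its bound in $O(\Gamma)$ iterations.

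*Rest.* Suppose that $i$ has a successor. Let $j=i_{t+1}$, and let $j'$ be the other successor if there is one. At $(\mathbf 1_i,0)$ we have $F=v_t+\eta\sigma_t+\Theta e$. While $x_k$ stays there,
$$\langle u_k,\gamma_{ij}\rangle=\ell_j-\langle u_k,d_t\rangle,\qquad\ell_j:=(q/2)^{r_{ij}}2^{-\kappa_{ij}}\langle u_{k_t},d_{t-r_{ij}}\rangle,$$
and likewise for $j'$. Both guards decrease at unit rate.

By (I2), $|\log_2(\ell_j/\bar d_t)|\le\frac14(1-2^{-t})$. The maximizer in Definition 2 is unique and the competing values are integers. Hence $\ell_{j'}\ge2^{3/4}\bar d_t$, and
$$
\ell_{j'}-\ell_j\ge\bar d_t/4,\qquad0<\ell_j\le\tfrac\eta{16}2^{-t}R. \tag{13}
$$
By (I3), the guard of $j$ starts in $[\frac34R,\frac32R]$. As long as it exceeds $E$, the multiplier is $(t,R)$-admissible and Lemma 5(a),(c) keep $x_k$ fixed.

Let $k'$ be the first index at which this guard is at most $E$. It exists because $T_k\to\infty$. At $k'$ the guard lies in $(0,E]$, the time elapsed lies in $[\frac12R,\frac32R]$, and
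$$
\langle u_{k'},v_t\rangle=q\langle u_{k_t},v_{t-1}\rangle+\ell_j+O(E). \tag{14}
$$
By (I3) and (13), $|\langle u_{k'},v_t\rangle-R|\le\eta R/2$.

*Switch.* Since $\langle\gamma_{ij},F(\mathbf 1_i,0)\rangle=-1$, there is $\bar p\in(0,1/q)$, depending only on $F$, such that
$$\langle\gamma_{ij},F(\mathbf 1_i+s\mathbf 1_j,0)\rangle\le-\tfrac12\qquad\text{for }0\le s\le\bar p .$$
Consider the window of indices $k\ge k'$ with $T_k-T_{k'}\le A\Gamma^2R^{3/4}$, where the constant $A$ is fixed below. In this window $u_k-u_{k'}=O(A\Gamma^2R^{3/4})$. For $C_0$ large in terms of $A$, (11)–(13) show that $u_k$ satisfies the hypotheses of Lemma 5(b),(c), and that
$$\langle u_k,\gamma_{ij'}\rangle\ge E,\qquad\langle u_k,\gamma_{ij}\rangle\le\bar p\,\mathsf m/2,\qquad E\le\bar p\,\mathsf m/4 .$$
Therefore $z$ and all node coordinates other than $i,j$ stay zero. If $p_j<1/q$, then $p_i$ stays at $1$. If $p_j>\bar p$, then $D_j\le-\bar p\,\mathsf m/2$ and $p_j$ does not decrease. So the run remains in $\mathcal Q_{ij}\times\{0\}$. It passes through at most three stages.

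1. While $p_j\le\bar p$, the guard of $j$ decreases at rate at least $\frac12$. After time $O(E+R^{3/4})$ it is below $-E-R^{3/4}$. From then on each iteration raises $p_j$ by at least $R^{3/4}/b_k$, or sets it to $1$. So $p_j>\bar p$ after $O(\Gamma R^{1/4})$ further iterations, which take time $O(\Gamma^2R^{3/4})$.
2. Then $p_j$ reaches $1$ in $O(\Gamma)$ iterations.
3. With $p_j=1$ we have $D_i\ge\mathsf m$, so $p_i$ reaches $0$ in $O(\Gamma)$ iterations.

The total time is $O(\Gamma^2R^{3/4})$, with a constant that does not depend on $A$. Take $A$ larger than this constant. Then the switch ends inside the window, at an index $k_{t+1}$. This proves (I1) and (I4) for $t+1$.

Up to errors $O(\Gamma^2R^{3/4})$, the value $\langle u_{k_{t+1}},d_t\rangle$ equals $\ell_j$, and the components along $v_{t-1},\dots,v_{t-5}$ are unchanged since $k_t$. By (11), the logarithmic errors in (I2) grow by at most $\frac182^{-t}$. By (11), (13) and (14), the relative errors in (I3) grow by at most $\frac\eta82^{-t}$. This completes the induction, and proves (i) and the first claim of (ii).

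*Halt.* Suppose that $i$ has no successor, and let $T=T_k-T_{k_t}$. For $z\le\bar z$,
$$F(\mathbf 1_i,z)=v_t+\eta\sigma_t+\Lambda z\,\sigma_{t+2}+F_e\,e,\qquad\Lambda z\le\eta q^{-7},\quad F_e\ge\Theta/2 .$$
As long as $z\le\bar z$ and $T\le2q^7R$, the multiplier therefore stays admissible, and Lemma 5(a) keeps $p=\mathbf 1_i$. By (7) and (12),
$$
D_z\le\Lambda\eta(R+q^{-7}T)-\tfrac12\mu\Theta^2T=\Lambda\eta\,(R-255\,q^{-7}T).
$$
This is at most $-R$ once $T\ge q^7R$. Hence $z$ exceeds $\bar z$ before $T$ reaches $2q^7R$.

From then on, Lemma 5(d) brings $z$ to $1$ and then $p$ to $0$ in $O(\Gamma)$ iterations. During these iterations, and the one in which $z$ crosses $\bar z$, the multiplier moves by $O(\Gamma E)$ and so stays admissible. Finally, Lemma 5(d) and $\mathsf m\ge2\Gamma$ give (10). ∎

### 4.3 Undecidability for a fixed penalty

We now use the variable $w$ of Lemma 4 to make the algorithm build the initial multiplier itself.

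**Theorem 2** [Boundedness is undecidable]. *From any Turing machine $\mathcal M$ one can compute a rational box of fixed dimension, a vertex of this box, and a rational quadratic map $\tilde F$ with values in $\mathbb R^{11}$. The map is regular on the box and has exactly one zero there.*

*Apply Algorithm 1 to $\tilde F$, with $f=0$ and $\mathcal Y=\{0\}$, starting at this vertex with $\lambda_0=0$. For all $\alpha,\beta_0>0$, all $\rho\ge\max\{\alpha,\beta_0\}$ and every execution:*

*(i) If $\mathcal M$ halts, the primal and dual iterates are eventually constant, and the primal limit is the zero of $\tilde F$.*

*(ii) Otherwise the residual has norm at least $1$ at every iteration, and $\|\lambda_k\|\ge\rho k$.*

*Proof.* Compute $c$ as in Lemma 1. Take $\tilde F=q^4\hat F$ on $\mathcal X\times[0,S]$, with $S=C_1\,256^c$, and start at $(x_0,w_0)=(x^\circ,S)$. Here $C_1$ is a large integer depending only on $F$. Lemma 4 gives regularity and uniqueness of the zero.

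Multiplying the map by $q^4$ is equivalent to multiplying $\rho$ by $q^8$ and rescaling $\lambda$. So we may work with $\hat F$ and assume that $\alpha/\rho$ and $\beta_0/\rho$ are at most $q^{-8}$. Constants in $O(\cdot)$ again depend only on $F$. The proof of Lemma 3 gives
$$
b_k=O\big(S+\max_{l\le k}\|u_l\|\big),\qquad\|s_{k+1}\|/\rho\le q^{-8}(S+\sqrt n). \tag{15}
$$
The $x$-part of (2) is (4) with $u_k$ replaced by $u_k+w_{k+1}\hat u$, and with $\|\xi_k\|\le q^{-8}S+O(1)$. The $w$-part reads
$$
0\in\langle\hat u,u_k\rangle+w_{k+1}\|\hat u\|^2+b_k(w_{k+1}-w_k)+\xi_k'+N_{[0,S]}(w_{k+1}), \tag{16}
$$
where $|\xi_k'|\le q^{-8}S+O(1)$.

*The first step gives $w_1\ge S/2$.* Suppose not. The left side of (3), divided by $\rho$, equals $\frac12\|\hat u\|^2(S-w_1)^2+O(S)$. Hence $b_0\ge\frac32\|\hat u\|^2$ for large $S$. Then (16) gives
$$\tfrac34\|\hat u\|^2S\le b_0(S-w_1)\le\tfrac12\|\hat u\|^2S+|\xi_0'|,$$
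which is impossible.

Put $W_k=w_1+\dots+w_k$. By Lemma 4, for all $k\ge1$,
$$
\langle\hat u,u_k\rangle\ge W_k\ge S/2 .
$$
So (16) gives, for $k\ge1$,
$$
w_{k+1}>0\quad\Longrightarrow\quad b_k(w_k-w_{k+1})\ge W_k/2. \tag{17}
$$
In particular, once $w_k=0$ it stays zero.

*The iterate $x_k$ stays at $x^\circ$ until $w_k=0$.* Let $0\le T\le R/2$. The vector $R\hat u+TF(x^\circ)$ is $(0,R)$-admissible, and its guards at $i_0$ are at least $R/4$. By Lemma 5(a),(c), it holds every coordinate of $x^\circ$ at its bound with a force of at least $q^{-7}R$.

Suppose that $x_0=\dots=x_k=x^\circ$. Then
$$u_k+w_{k+1}\hat u=W_{k+1}\hat u+kF(x^\circ).$$
Since $\|\xi_k\|<q^{-7}S/2$, we get $x_{k+1}=x^\circ$ provided that $k\le W_{k+1}/2$.

This last inequality holds by induction for as long as $w_k>0$. Indeed, at the earlier steps $l\ge1$, (15) gives $b_l=O(W_l)$. So by (17), $w$ dropped by at least a fixed constant $\varepsilon_0>0$ at each of them. Thus
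$$W_k\ge\max\{S/2,\ \varepsilon_0k(k-1)/2\},$$
which gives $k+1\le W_k/2$ for large $S$. The same drop shows that $w$ reaches zero at a finite index $k''$.

*Reduction to Theorem 1.* Let $W=W_{k''}\ge S/2$. Then $u_{k''}=W\hat u+k''F(x^\circ)$ and $k''\le W/2$. Replace the iterates with $k<k''$ by $(x^\circ,\,W\hat u+kF(x^\circ))$. These satisfy (4) with $\xi_k=0$ and $b_k=1$.

From $k''$ on we have $w_k=0$, so $\|\xi_k\|=O(1)$, and (15) gives $b_k=O(W+k)$. The modified sequence is therefore a $\Gamma$-run from $(x^\circ,W\hat u)$. It has $\omega_k=1$ and $\|\xi_k\|\le\Gamma$, with $\Gamma$ depending only on $F$. For $C_1\ge2C_0\Gamma^8$, Theorem 1 applies.

If $\mathcal M$ halts, the run reaches $x^*$. There $F=0$, so (10) and $\|\xi_k\|\le\Gamma$ keep both iterates fixed. If $\mathcal M$ does not halt, then $z_k=0$ for all $k$. The $e$-component of the residual is then always at least $\Theta$, which gives (ii). ∎

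**Corollary 1** [No computable bounds]. *Fix $\alpha,\beta_0>0$ and $\rho\ge\max\{\alpha,\beta_0\}$, and consider the instances of Theorem 2. No algorithm decides whether their multipliers are bounded. Moreover, no total computable function of the instance bounds either of the following quantities on all instances with bounded iterates:*

- *$\sup_k\|\lambda_k\|$;*
- *the first iteration at which the residual has norm less than $1$.*

*Proof.* The first claim is the undecidability of the halting problem. If the program halts at step $t^*$, then $z_k=0$ for $k\le t^*$. So the two quantities are at least $\rho t^*$ and $t^*$. A computable bound on either would bound $t^*$ and thereby decide halting. ∎

The penalty threshold in [1] does not depend on $F$ or on the box. So $\rho$ in Corollary 1 can be fixed above this threshold.

### 4.4 Other dual steps, growing penalties and Robinson's condition

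We next consider three natural remedies. The first two damp the dual step or increase the penalty. The third imposes Robinson's constraint qualification, which fails at the solution in Theorem 2 by (10).

**Theorem 3** [Variants]. *Let $F$ be the fixed map (6), let $x_0=x^\circ$, and fix rational parameters for one of the following methods.*

*(a) Take $f=0$ and $\mathcal Y=\{0\}$. Replace the dual step size by $\omega_k\rho$, where $\omega_k\in[0,1]$ and $\sum_k\omega_k=\infty$. In (2), $l_F(x_{k+1};x_k)$ may also be replaced by $F(x_k)$.*

*(b) Take $f=0$ and $\mathcal Y=\{0\}$. Use nondecreasing penalties $\rho_k$ with $\rho_k^2\le\Gamma_0\,\rho_0\big(\rho_0+\sum_{l<k}\rho_l\big)$ for a given $\Gamma_0$.*

*(c) Take $\mathcal Y=\mathbb B$ and the linear objective $f(p,z)=L(\sum_ip_i-z)$, where $L>\rho\max_{\mathcal X}\|\nabla F\|+\alpha$.*

*From any Turing machine one can compute a rational $\lambda_0$ such that the following holds for every execution. If the machine halts, the iterates are eventually constant at a KKT point with $x=x^*$. Otherwise $\|F(x_k)+y_k\|\ge1$ for all $k$, and $\|\lambda_k\|\to\infty$.*

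*In case (c), Robinson's constraint qualification holds at every feasible point, and $\|F(x)+y\|^2$ has no infeasible stationary point on $\mathcal X\times\mathbb B$.*

*Proof.* In each case we find a computable $\Gamma$ independent of $S$. We then take $u_0=S\hat u$, with $S$ as in Theorem 1.

(a) By the proof of Lemma 3, the execution is a $\Gamma$-run with $\|\xi_k\|\le\Gamma$. We conclude as at the end of the proof of Theorem 2.

(b) Put $u_k=\lambda_k/\rho_0$, $b_k=\beta_{k+1}/\rho_0$ and $\omega_k=\rho_k/\rho_0$. The proof of Lemma 3 gives
$$\|\xi_k\|\le C\omega_k,\qquad b_k\le C(\omega_k+\|u_0\|+T_k).$$
So the execution is a $\Gamma$-run, and we may assume $\Gamma\ge\alpha/\rho_0$. Theorem 1 applies. At $x^*$, (5) and (10) give $2\Gamma\|\Delta x_{k+1}\|_1\le\Gamma\|\Delta x_{k+1}\|^2$. On the unit cube this forces $\Delta x_{k+1}=0$, whatever the current penalty.

(c) We show that projection onto the ball acts like a growing penalty. Let $N=\frac12\langle u_0,e\rangle$, so that $S\le N\le\|u_0\|\le4N$. Let $k^\circ\le\infty$ be the first index with $z_k>\frac12$.

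Each update before index $k^\circ$ raises $\langle u_k,e\rangle$ by at least $\Theta/2-1\ge1$. No update lowers it by more than $1$. Hence
$$\|u_k\|\ge N+k\qquad\text{for }k\le k^\circ+N/2-1 .$$
In this range, Steps 2 and 3 give $u_k+F(x_{k+1})=(1+1/\|u_{k+1}\|)\,u_{k+1}$. Define
$$\omega_0=1,\qquad\omega_{k+1}=\omega_k(1+1/\|u_{k+1}\|),\qquad\tilde u_k=\omega_ku_k .$$
Then $\tilde u_{k+1}=\tilde u_k+\omega_kF(x_{k+1})$, and (4) holds with $\tilde u_k$, $\omega_k\xi_k$ and $\omega_kb_k$.

The ratio $\omega_k/(N+k)$ is nonincreasing. So $\omega_k\le1+k/N$, and $\omega_l\ge\omega_k(l+1)/(k+1)$ for $l\le k$. It follows that $T_k\ge\max\{k,\,k\omega_k/2\}$, and therefore
$$\omega_k^2\le1+3T_k,\qquad\omega_k(N+k)\le N+3T_k .$$
By Lemma 3, $b_k$ is at most a constant times $N+k$. Thus $(x_k,\tilde u_k)$ satisfies Definition 3 in this range, with $\Gamma$ independent of $S$. If the range is finite, extend the sequence to a $\Gamma$-run arbitrarily.

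If the machine does not halt, Theorem 1 gives $z_k=0$ for all $k$. So $k^\circ=\infty$, $\|u_k\|\ge N+k$, and the residual is at least $\Theta-1$.

If it halts, then $\bar k\le k^\circ+C_0\Gamma$ lies in the range. Suppose that $x_k=x^*$ and that $u_k$ is a nonnegative multiple of $u_{\bar k}$. Then (5) and (10) give
$$(L-\rho\max\|\nabla F\|-\alpha)\,\|\Delta x_{k+1}\|_1\le0,$$
so $x_{k+1}=x^*$. Steps 2 and 3 then shorten $u_k$ by $\min\{1,\|u_k\|\}$ without changing its direction. After finitely many iterations $(x_k,y_k,\lambda_k)=(x^*,0,0)$, which is a KKT point.

For the last claim, suppose that some $\lambda\ne0$ satisfies $-\nabla F(x)^T\lambda\in N_{\mathcal X}(x)$ and $-\lambda\in N_{\mathbb B}(y)$. Then $y=-\lambda/\|\lambda\|$. Failure of Robinson's condition gives such a $\lambda$ with $F(x)+y=0$. An infeasible stationary point gives one with $F(x)+y=\lambda$. In both cases $F(x)$ is a positive multiple of $\lambda$, which contradicts Lemma 4. ∎

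Case (a) includes the gradient linearization of [3]. Since $\omega_k=0$ is allowed, it also includes methods that take many primal steps per multiplier update. Its nonsummability condition cannot be dropped, because summable dual steps always give bounded multipliers on a compact set.

Case (b) includes $\rho_k=\rho_0(k+1)$. It also includes the outer loop of [1, Algorithm 2] whenever $K_0\ge1$ and the penalty factor $\zeta_2$ is at most the iteration factor $\zeta_1$. Indeed, during call $s\ge1$ we have $\omega_k=\zeta_2^s$ and $T_k\ge\zeta_2^{2s-2}$. So termination of that loop, with a tolerance below one and an arbitrary initial multiplier, is undecidable as well.

### 4.5 A sufficient condition for bounded multipliers

Regularity says that the linearized residual can be *reduced* at every point. The outcome changes if the linearized equations can be *solved*. For affine $F$, the next hypothesis is a Slater-type condition of the kind used in [5].

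**Theorem 4** [Computable bound]. *Let Assumption 1 hold with $\mathcal Y=\{0\}$. Suppose that there are $r>0$ and $\kappa\ge1$ such that*
$$
r\mathbb B\subseteq F(x)+\kappa\nabla F(x)(\mathcal X-x)\qquad\forall x\in\mathcal X. \tag{18}
$$
*Then, for every $\rho>0$ and every start, each execution of Algorithm 1 satisfies $\|\lambda_k\|\le\|\lambda_0\|+\bar C\rho$. The constant $\bar C$ can be computed from $r,\kappa,\rho,\alpha,\beta_0$ and bounds on the data.*

*Proof.* Let $\mathcal E_k=\langle u_k,F(x_k)\rangle$, and let $B_F>0$ bound $\|F\|$ on $\mathcal X$. By (4), $x_{k+1}$ minimizes
$$\langle\nabla F(x_k)^Tu_k+\xi_k,\,x-x_k\rangle+\tfrac{b_k}2\|x-x_k\|^2$$
over $\mathcal X$. Combine this with (3) and collect the bounded terms in a constant $C'$. For all $x\in\mathcal X$ we obtain
$$
\mathcal E_{k+1}\le\mathcal E_k+\langle u_k,\nabla F(x_k)(x-x_k)\rangle+\tfrac{b_k}2\|x-x_k\|^2+C'.
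$$
By (18), there is $x'\in\mathcal X$ with $\mathcal E_k+\kappa\langle u_k,\nabla F(x_k)(x'-x_k)\rangle=-r\|u_k\|$. Take $x=x_k+\kappa\theta(x'-x_k)$, where $0<\theta\le1/\kappa$. Lemma 3 then gives a constant $C''$, independent of $\theta$, such that
$$
\mathcal E_{k+1}\le(1-\theta)\mathcal E_k-\theta r\|u_k\|+C''\theta^2\max_{l\le k}\|u_l\|+C''. \tag{19}
$$
Fix $\theta$ with $C''\theta\le r/2$, and an integer $N$ with $(1-\theta)^N\le\min\{\frac12,\,r/(8B_F)\}$.

Suppose that $k\ge N$ and that $U=\|u_k\|$ exceeds all earlier norms. Then $2\mathcal E_k\ge\|u_k\|^2-\|u_{k-1}\|^2>0$. The preceding $N$ norms are at least $U-NB_F$. Iterating (19) over these steps gives
$$
0<\mathcal E_k\le\frac{rU}8-\frac{rU}4+rNB_F+\frac{C''}\theta .
$$
So $U<\bar C:=8NB_F+8C''/(r\theta)$. For $k<N$ we have $\|u_k\|\le\|u_0\|+NB_F$. ∎

For rational polynomial data on a box, the existence of $r$ and $\kappa$ in (18) is decidable by quantifier elimination. By Theorem 2, no decidable condition can be both necessary and sufficient for boundedness.

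## 5 Conclusions

We proved that iL-ADMM with backtracking can carry out an arbitrary computation while it attempts to solve a regular system of quadratic equations on a box. Boundedness of its multipliers is therefore undecidable, and assuming boundedness does not yield a computable iteration bound. Quantitative guarantees need additional structure such as (18), a restriction on the start, or a different dual update. We do not know whether undecidability persists for every large penalty when the starting point is feasible, or for fewer than 11 equations.
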